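# A Square-Root Law for the Choice of Cuts in the Relaxed Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed cutting plane method for linear semi-infinite programming does not require a most violated point for its next cut. This paper determines how the choice of that point affects the worst-case number of iterations. We treat feasible problems with $n$ variables in a bounded polytope, keep all cuts, break ties lexicographically, and allow a cut at any violated point of a search set of size $m\ge n^2$. A uniformly random violated point gives $O(n\sqrt m)$ expected iterations, with no nondegeneracy assumption. When $n\ge3(\log_2m)^3$, this order is attained, and the most violated point can need all $m$ iterations. When $m$ is bounded by a fixed power of $n$, no rule that sees only the current constraint values beats the random one by more than a constant factor. Among rules that see only the past and present sets of violated points, the optimal order is $n^2\log(2m/n^2)$, and we give a rule attaining it.

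**Key Words:** Linear semi-infinite programming, cutting plane method, cut selection, randomized algorithms, worst-case complexity.

## 1 Introduction

We study the linear semi-infinite program

$$(LSIP)\qquad \min\ c^Tx\quad\text{s.t.}\quad \phi_x(t):=\sum_{j=1}^n x_jf_j(t)-g(t)\ge0,\ \ \forall t\in T,\qquad x\in X.$$

Here $T$ is a compact metric space, the $f_j$ and $g$ are continuous, and $X\subset R^n$ is a bounded polytope. The problem is assumed feasible throughout.

A cutting plane method (Refs. 1 and 2) solves the linear program given by finitely many constraints, adds a violated constraint, and repeats. Traditionally, the new point is a global minimizer of $\phi_x$. Wu, Fang, and Lin (Ref. 3) avoid this global optimization by accepting any $t$ with $\phi_x(t)<-\delta$, which they look for by scanning grids. They prove finite termination under nondegeneracy conditions. In both of their test problems, the cheaper cuts also led to fewer iterations. This raises two questions: which violated point should be chosen, and does global minimization gain anything?

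The traditional method can need exponentially many iterations (Ref. 4, Example 3.3.1). Convergence rates are known under strong convexity (Ref. 5), under nondegeneracy (Ref. 6), and for methods that separate a point other than the solution of the linear program (Ref. 7).

Random choices have been studied for linear programs with $m$ constraints. Adding a random violated constraint and dropping the inactive ones gives the random-edge dual simplex method. Its worst case is $\Theta(\log^2m)$ for two variables (Ref. 8) and superpolynomial in general (Ref. 9). Clarkson's algorithms (Refs. 10 and 11) work with batches. One builds subproblems with $O(n\sqrt m)$ constraints. The other solves $O(n\log m)$ subproblems with $O(n^2)$ constraints each, which amounts to $O(n^3\log m)$ cuts. Both carry a sample or weights from step to step.

In learning theory, Bhatia (Ref. 12) bounds the number of random counterexamples that a consistent learner needs to reach error $\epsilon$. At $\epsilon=1/m$, his bound is no better than the trivial bound $m$. A related square-root behavior is known for empirical risk minimization with smoothed data (Ref. 13). We know of no earlier bound of the correct order for the plain loop that adds one random violated constraint and keeps it.

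In this paper, the search for cuts runs over a set of $m\ge n^2$ points, and any violated point may be chosen. We call a rule *memoryless* if it sees only the current function $\phi_x$. Global minimization and the grid scan of Ref. 3 are both memoryless. Table 1 lists the results.

**Table 1: Worst-case expected number of cuts**

| Rule | Cuts | Range | Theorems |
|---|---|---|---|
| Most violated point | $m$ | $n\ge2\lceil\log_2m\rceil$ | 3.1 |
| Random violated point | $\Theta(n\sqrt m)$ | $n\ge3(\log_2m)^3$ | 2.2, 3.2 |
| Best memoryless rule | $\Theta_K(n\sqrt m)$ | $m\le n^K$, $n\ge9K^2$ | 2.2, 3.3 |
| Best rule seeing only past and present violated sets | $\Theta(n^2\log(2m/n^2))$ | $n\ge2$ | 4.1, 4.2 |

The ranges are needed only for the lower bounds. Section 2 analyzes the random rule. Section 3 constructs the worst cases and transfers them to Lipschitz problems on a cube. Section 4 treats rules with memory, and Section 5 contains concluding remarks.

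## 2 Random Approach

Fix a search set $G\subset T$ with $m$ points and a threshold $\delta\ge0$, and put

$$V(x)=\{t\in G\mid\phi_x(t)<-\delta\}.$$

Let $\prec$ be the lexicographic order of the vectors $(c^Tx,x_1,\dots,x_n)$. For $S\subset G$, let $x(S)$ be the least point of $X$ with $\phi_x\ge0$ on $S$. The scheme is as follows.

**Step 1:** Set $S=\emptyset$.

**Step 2:** Compute $x=x(S)$.

**Step 3:** If $V(x)=\emptyset$, stop and output $x$. Otherwise, choose $t\in V(x)$.

**Step 4:** Add $t$ to $S$ and return to Step 2.

The *random rule* chooses $t$ uniformly from $V(x)$.

Let $x^\delta$ be the least point of $X$ with $V(x)=\emptyset$. Let $N$ be the number of cuts added before the first iterate $x\succeq x^\delta$. For $\delta>0$, this iterate already has the objective accuracy that the stopping test guarantees, namely $c^Tx\ge c^Tx^\delta$. For $\delta=0$, $N$ is the total number of cuts.

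**After Theorem 2.1 we take $\delta=0$.** The tolerance then comes from the mesh. If every $\phi_x$ is $L$-Lipschitz and every point of $T$ is within $\eta/L$ of $G$, the output satisfies $\phi_x\ge-\eta$ on $T$, and its cost is at most the optimal value of $(LSIP)$.

We begin with three standard facts.

**Lemma 2.1:**

(a) If $S\subset S'$ and $x(S)$ satisfies the constraints in $S'$, then $x(S')=x(S)$.

(b) Every $S$ contains a set $B$, called a basis, with $|B|\le n$ and $x(B)=x(S)$.

(c) There is $B^*\subset G$ with $|B^*|\le n$ that meets $V(x)$ for every $x\in X$ with $x\prec x^\delta$.

**Proof:** Part (a) is immediate. The convex set $\{x\in X\mid x\prec x(S)\}$ and the halfspaces of $S$ have no common point. By Helly's theorem, at most $n+1$ of these sets already have none. The first set must be among them, since the halfspaces all contain $x(S)$. This proves (b). The same argument with the halfspaces $\phi_x(t)\ge-\delta$, $t\in G$, proves (c). □

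We run the random rule in continuous time. Give the points $t\in G$ independent exponential *clocks* $\xi_t$ of mean one. The *age* $\alpha_t(s)$ starts at zero and grows at unit speed while $t\in V(x)$ for the current iterate $x$. When the age reaches $\xi_t$, the point is added and the iterate is updated. By the memoryless property of the exponential distribution, this is the random rule. We freeze the process at the first time $\tau$ at which $x\succeq x^\delta$.

**Lemma 2.2:**

(a) $E\tau\le n$.

(b) For $\theta\ge0$, $P(t\text{ is added and }\xi_t>\theta)=E(\alpha_t(\tau)-\theta)_+$.

(c) Fix $Z\subset G$ and finite times $\sigma_t\ge0$, $t\notin Z$. Given $(\xi_t)_{t\in Z}$, the variable

$$M=\exp\Big(\sum_{t\notin Z}\alpha_t(\sigma_t)\Big)\,\mathbf 1\{\text{no }t\notin Z\text{ is added by time }\sigma_t\}\tag{1}$$

has conditional mean one.

**Proof:** Before time $\tau$, some point of $B^*$ is always aging. Hence $\tau\le\sum_{t\in B^*}\xi_t$, which gives (a).

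For (b), fix the other clocks, and let $\bar\alpha\le\infty$ be the final age of $t$ in the run with $\xi_t=\infty$. Then $\alpha_t(\tau)=\min(\xi_t,\bar\alpha)$, and almost surely $t$ is added exactly when $\xi_t<\bar\alpha$. Both sides of (b) are therefore conditionally equal to $(e^{-\theta}-e^{-\bar\alpha})_+$.

For (c), let $I(s)$ count the points $t\notin Z$ added by time $\min(s,\sigma_t)$. Given the clocks in $Z$, every other point is added with intensity one while it ages. Thus $I$ has the compensator $\Lambda(s)=\sum_{t\notin Z}\alpha_t(\min(s,\sigma_t))$. The bounded process $M(s)=e^{\Lambda(s)}\mathbf 1\{I(s)=0\}$ satisfies $dM=-M(s-)\,d(I-\Lambda)$. It is therefore a martingale, with initial value one and final value (1). □

Let $F(\theta)$ be the expected number of added points with $\xi_t>\theta$. Since $P(\xi_t\le\theta)\le\theta$,

$$EN=F(0)\le m\theta+F(\theta).\tag{2}$$

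To estimate $F(\theta)$, we inspect the run at the times $s_1<s_2<\cdots$ of an independent Poisson process of rate $1/\theta$. Let $q$ be the number of inspections before $\tau$, and let $z=(z_1,\dots,z_q)$ be the iterates seen. Let $\nu_t$ be the number of indices $i$ with $t\in V(z_i)$. Let $\sigma_t$ be the last corresponding time $s_i$, or zero if there is none.

Given the run, the inspections at which $t$ is violated form a Poisson process of rate $1/\theta$ on its age interval $[0,\alpha_t(\tau)]$. Hence $\nu_t$ has conditional mean $\alpha_t(\tau)/\theta$. Also, $\alpha_t(\tau)-\alpha_t(\sigma_t)$ has conditional mean at most $\min(\theta,\alpha_t(\tau))$. Lemma 2.2 gives

$$Eq\le n/\theta,\qquad F(\theta)\le E\sum_{t\in G}\alpha_t(\sigma_t).\tag{3}$$

Given the inspection times, any fixed finite list $z'$ of points of $X$ defines times $\sigma_t$ in the same way. Write $M(Z,z')$ for the resulting variable (1). For the actual list $z$, the indicator in (1) equals one, because a violated point has not yet been added.

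A first bound follows by counting the possible lists.

**Theorem 2.1:** For every $\delta\ge0$, the random rule satisfies $EN\le2n\sqrt{m\ln(2m+2)}+1$.

**Proof:** By Lemma 2.1(b), there are at most $(m+1)^n$ points of the form $x(S)$. Sum $(2(m+1)^n)^{-|z'|}M(\emptyset,z')$ over all finite lists $z'$ of such points, where $|z'|$ is the length. By Lemma 2.2(c), the sum has mean at most 2. Keeping only the term of the actual list and applying Jensen's inequality to its logarithm, we get

$$E\sum_t\alpha_t(\sigma_t)\le n\ln(2m+2)\,Eq+\ln2.$$

By (2) and (3), $EN\le m\theta+n^2\ln(2m+2)/\theta+1$. Minimize over $\theta$. □

The logarithm is the cost of naming each basis point among $m$ candidates. To remove it, we name each point only once and use the fact that added points tend to have small clocks. The description of the list below is a form of sample compression (Ref. 14).

**Theorem 2.2:** There is an absolute constant $C$ such that, for $\delta=0$, the random rule satisfies $EN\le Cn\sqrt m$.

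**Proof:** We first encode $z$. If $q=0$, let $Z=\emptyset$. Otherwise, choose for each $i\le q$ a basis $B_i$ of the set of cuts present at time $s_i$. Let $t^\circ$ be the first point added after $s_q$, and put

$$Z=B_1\cup\dots\cup B_q\cup\{t^\circ\}.$$

All points of $Z$ are added during the run, and $|Z|\le2nq$. The *code* of $z$ is the pair $(Z,(\nu_t)_{t\in Z})$.

The code determines $z$ by the following procedure. Having found $z_1,\dots,z_{i-1}$, let

$$W_i=\{t\in Z\mid t\in V(z_j)\text{ for at least }\nu_t\text{ indices }j<i\}.$$

Stop if $W_i=Z$, and otherwise set $z_i=x(W_i)$.

To check this, observe that $W_i$ consists of the points of $Z$ violated by none of $z_i,\dots,z_q$. For $i\le q$, it omits $t^\circ$ and contains $B_i$, and $z_i$ satisfies all its constraints. Hence $x(W_i)=z_i$ by Lemma 2.1(a). Finally, $W_{q+1}=Z$.

Now let $p>0$, and let $\gamma(u)=\theta/(\theta+u)^2$, which is a probability density on $(0,\infty)$. For each pair $(Z',\nu')$ on which the procedure stops, with output $z'$, form

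$$e^{-mp}\,M(Z',z')\prod_{t\in Z'}\frac{p\,\gamma(\xi_t)e^{\xi_t}}{(\nu'_t+1)(\nu'_t+2)}.\tag{4}$$

We have $E[\gamma(\xi_t)e^{\xi_t}]=1$ and $\sum_{\nu\ge0}1/((\nu+1)(\nu+2))=1$. By Lemma 2.2(c), the sum of all the terms (4) has mean at most $e^{-mp}(1+p)^m\le1$. So the logarithm of the term of the actual code has nonpositive mean. Since $\alpha_t(\sigma_t)\le\xi_t$ for $t\in Z$, (3) yields

$$F(\theta)\le mp+E\sum_{t\in Z}\Big[\ln\frac\theta p+2\ln\Big(2+\frac{\xi_t}\theta\Big)+2\ln(2+\nu_t)\Big].\tag{5}$$

We bound the last two terms by means of $F$ itself. Put

$$A=\sup_{\theta>0}\sqrt\theta\,F(\theta),$$

which is finite because $F(\theta)\le me^{-\theta}$. The function $\psi(u)=\min(u,u^{1/4})$ is concave, and there is an absolute constant $C_0$ with

$$2\ln(2+u)\le C_0+\psi(u)/12,\qquad u\ge0.$$

Given the run, $\nu_t$ has mean $\xi_t/\theta$ for each added point $t$. Enlarging $Z$ to the set of all added points and using concavity, we obtain

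$$E\sum_{t\in Z}\big[\psi(\xi_t/\theta)+\psi(\nu_t)\big]\le2E\sum_{t\text{ added}}\psi(\xi_t/\theta)=2\int_0^\infty F(\theta u)\psi'(u)\,du\le\frac{6A}{\sqrt\theta}.$$

The last step uses $\int_0^\infty u^{-1/2}\psi'(u)\,du=3$.

Let $\theta_0=n/\sqrt m$. For $\theta\ge\theta_0$, take $p=\theta_0^2/\theta$ in (5). As $E|Z|\le2n^2/\theta$,

$$\sqrt\theta\,F(\theta)\le\frac{n^2}{\sqrt\theta}\Big(1+4C_0+4\ln\frac\theta{\theta_0}\Big)+\frac A2\le(5+4C_0)\frac{n^2}{\sqrt{\theta_0}}+\frac A2.$$

For $\theta<\theta_0$, (2) gives

$$\sqrt\theta\,F(\theta)\le\sqrt{\theta_0}\,F(0)\le\frac{n^2}{\sqrt{\theta_0}}+\sqrt{\theta_0}\,F(\theta_0).$$

Together these imply $A\le(6+4C_0)n^2/\sqrt{\theta_0}+A/2$. Applying (2) at $\theta_0$, we conclude that

$$EN\le m\theta_0+A/\sqrt{\theta_0}\le(13+8C_0)\,n\sqrt m.\qquad\square$$

Note that the search is cheap as well. Suppose that Step 3 tests the points of $G$ in a fresh random order. A successful search takes at most $m/|V(x)|$ tests on average, and these quantities have total mean $mE\tau\le nm$. All the searches together therefore cost at most $n+1$ complete scans of $G$ in expectation. The traditional rule, applied on $G$, makes one such scan in every iteration.

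## 3 Worst-Case Examples

Our lower bounds come from one family of linear programs, which behaves like a counter with $\ell$ digits. Each constraint may be repeated, and each copy is a point of $G$. Unused variables and constraints $0\ge0$ bring the sizes up to $n$ and $m$.

**Problem 3.1.** Fix positive integers $\ell,r,a_1,\dots,a_\ell$ and an integer $b\ge0$. The variables are $x_{j,i}$, for $1\le j\le\ell$ and $1\le i\le a_jr$, followed by $y_1,\dots,y_b$. The set $X$ is the unit cube, and $x_{j,0}$ denotes the constant 1.

A *node* of level $j$ is a tuple $v=(\beta_1,\dots,\beta_{j-1};i)$ with $1\le\beta_k\le a_k$ and $1\le i\le a_jr$. Its constraint is

$$h_v(x):=j-1-\sum_{k<j}\big(x_{k,(\beta_k-1)r}-x_{k,\beta_kr}\big)-\big(x_{j,i-1}-x_{j,i}\big)\ge0.\tag{6}$$

Each node $v$ of level $\ell$ also has $b$ *decoys*,

$$h_v(x)+y_k\ge0,\qquad k=1,\dots,b.\tag{7}$$

The point with ones on level 1 and zeros elsewhere is feasible. Order the variables level by level, with $y$ last, and take $c=(1,\varepsilon,\varepsilon^2,\dots)$. For small $\varepsilon>0$, each of the finitely many subproblems has its lexicographically least point as its unique solution.

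Nodes with the same prefix $(\beta_1,\dots,\beta_{j-1})$ form a *chain*, ordered by $i$. The chain is divided into $a_j$ *blocks* of $r$ consecutive nodes. For $j<\ell$, its $\beta$th block has the *child chain* with prefix $(\beta_1,\dots,\beta_{j-1},\beta)$.

At any stage of a run, the *active* nodes are found by descent. Take the first node of level 1 that has not been added. Then take the first node not added in the child chain of its block, and so on. Stop after level $\ell$ or at an exhausted chain.

**Lemma 3.1:** In every run, the violated constraints are the active nodes and, if a node of level $\ell$ is active, its decoys that have not been added. Each has value $-1$. The iterate is determined by the active nodes and the added decoys of that node.

**Proof:** By induction, the added nodes of every chain form an initial segment. Define a zero-one point as follows. In each chain met by the descent, including an exhausted one, put $x_{j,i}=1$ for the added nodes. Put $y_k=1$ for the added decoys of the active node of level $\ell$, if there is one. Set all other variables to zero.

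At this point each of the $j$ differences in (6) is 0 or 1, and all are 1 exactly when $v$ is active. So the violated constraints are those listed. None has been added, and hence the point is feasible for the current linear program.

Consider any feasible point that agrees with it on the levels before $j$. The added nodes of the chain met on level $j$ impose $x_{j,i}\ge x_{j,i-1}$, which forces all the ones of our point on that level. The added decoys likewise force its ones in $y$. Our point is therefore lexicographically least. Since only active nodes can be added next, the induction continues. □

The runs on these examples are thus the same for every threshold $\delta\in[0,1)$. The first consequence is a finite version of the familiar slowness of the traditional rule.

**Theorem 3.1:** If $m\ge2$ and $n\ge2\lceil\log_2m\rceil$, there is a problem on which the most violated point is always unique, and choosing it gives $N=m$.

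**Proof:** Take $\ell=\lceil\log_2m\rceil$, $r=1$, $a_j=2$, $b=0$, and one copy of each node. Multiply the constraints of level $j$ by $1+j/\ell$. The rule always adds the deepest active node, so a node of level below $\ell$ is added only after its child chain is exhausted. Hence all $2^{\ell+1}-2\ge m$ nodes are added. Keep only the first $m$ of them in the problem. □

**Theorem 3.2:** If $m\ge2$ and $3(\log_2m)^3\le n\le\sqrt m$, there is a problem on which the random rule has $EN\ge n\sqrt m/192$.

**Proof:** Let $\ell$ be the largest integer with $n^24^{\ell-1}\le m$. Then $\ell\le\frac12\log_2m$, so $n\ge24\ell^3$. Take

$$r=4\ell^2,\qquad a_1=a=\lfloor n/(3r)\rfloor,\qquad a_2=\dots=a_\ell=2,\qquad b=\lfloor n/3\rfloor.$$

Use $2^{j-1}$ copies of each node of level $j$ and $2^{\ell-1}$ copies of each decoy. There are $ar+2r(\ell-1)+b\le n$ variables and at most $(b+4/3)ar4^{\ell-1}\le m$ copies.

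We use the clocks of Section 2. Copies age together, so each node of level $j$ has in effect one exponential clock of rate $2^{j-1}$. The run ends when the chain of level 1 is exhausted. Thus $E\tau=ar$.

Call a moment before $\tau$ *idle* if no node of level $\ell$ is active. At such a moment, some block contains an active node while its child chain is exhausted.

Fix a block of level $j<\ell$. Let $P_1$ be the sum of its $r$ clocks, and $P_2$ the sum of the $2r$ clocks of its child chain. The block contains an active node during at most one time interval, of length at most $P_1$. Its child chain starts with that interval and needs time $P_2$ to be exhausted. The block therefore causes idle time at most $(P_1-P_2)_+$.

The difference $P_1-P_2$ has mean zero and variance $\frac32r/4^{j-1}$. Hence

$$E(P_1-P_2)_+=\tfrac12E|P_1-P_2|\le\sqrt r/2^{j-1}.$$

Level $j$ has $a2^{j-1}$ blocks, so the expected idle time is at most $\ell a\sqrt r=ar/2$. By Lemma 2.2(b) with $\theta=0$, the expected number of added nodes of level $\ell$ is at least $2^{\ell-1}ar/2$.

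Now fix a node $v$ of level $\ell$ and one of its decoys. Let $D$ be the time for which $v$ would be active if its own clock were infinite. The clocks of $v$ and of the decoy are independent, identically distributed, and independent of $D$. The node is added when its clock is below $D$. The decoy is added when its clock is below both $D$ and the clock of $v$. By symmetry, the second event has at least half the probability of the first. Consequently,

$$EN\ge b\,ar\,2^{\ell-1}/4.$$

It remains to insert $b\ge n/4$, $ar\ge n/6$, and $2^{\ell-1}>\sqrt m/(2n)$. □

In particular, the random rule has no iteration bound polynomial in $n$ and $\log m$.

We turn to arbitrary memoryless rules. Formally, such a rule draws $t\in V(x)$ from a distribution determined by the values of $\phi_x$ on $G$. It may also use $G$, $X$, $c$, and random bits drawn before the run. Some limit on information is necessary, since a rule that knows $B^*$ needs at most $n$ cuts.

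**Lemma 3.2:** Assign the copies to the points of $G$ by a uniformly random bijection, and start a deterministic rule from a fixed set of added constraints. Suppose that, at every step, the currently violated copies have been indistinguishable in everything the rule has seen since the start. Then the sequence of added copies has the same distribution as under the random rule.

**Proof:** Fix the sequence added so far. The set of bijections producing it is invariant under permutations of the currently violated copies. Such a permutation does not change the point of $G$ chosen next. The copy at that point is therefore uniform among the violated copies. □

**Theorem 3.3:** Let $\ell\ge2$ be an integer and $n^2\le m\le n^2(n/(3\ell))^{2\ell-2}$. For every memoryless rule, there is a problem with

$$EN\ge\frac{n\sqrt m}{100\,(20\ell)^{(\ell-1)/2}}.\tag{8}$$

**Proof:** Take $r=1$, $a_1=b=\lfloor n/3\rfloor$, and $a_2=\dots=a_\ell=a$, with $a$ chosen below. The nodes now form a forest. Use $M_j=(5\ell a)^{j-1}$ copies of each node of level $j$ and $2M_\ell$ copies of each decoy. There are at most $4b^2(5\ell a^2)^{\ell-1}$ copies in all.

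Assign the copies to $G$ at random. No function $\phi_x$ occurs twice in a run, so a randomized memoryless rule is a mixture of deterministic ones. It suffices to bound the average of $N$ over the assignments for a deterministic rule.

For a node $w$, start the rule from a state in which $w$ is the deepest active node and none of its decoys has been added. Run it until it adds a node, and call that node $e(w)$. By Lemma 3.1, this *trial* depends only on the assignment. The actual run repeats it if it reaches such a state.

During a trial, the copies still violated have had value $-1$ throughout, so Lemma 3.2 applies. It has two consequences:

(i) If $u$ is the ancestor $i$ levels above $w$, then $P(e(w)=u)\le(5\ell a)^{-i}$.

(ii) If $w$ has level $\ell$, each of its decoys is added in the trial with probability $2M_\ell/(2M_\ell+\sum_jM_j)\ge1/2$.

Call $u$ *faulty* if $e(w)=u$ for some proper descendant $w$. By (i),

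$$P(u\text{ is faulty})\le\sum_{i\ge1}a^i(5\ell a)^{-i}\le\frac1{4\ell}.$$

Every node of level 1 is added in the actual run. If an added node is not faulty, all its children were added before it. Hence a node of level $\ell$ with no faulty proper ancestor is added, and its trial takes place. This has probability at least $3/4$. By (ii), each decoy is then added in the actual run with probability at least $1/4$. Therefore

$$EN\ge b^2a^{\ell-1}/4.\tag{9}$$

Put $\bar a=(m/n^2)^{1/(2\ell-2)}/\sqrt{5\ell}$, so that $\bar a\le n/(3\ell)$. The right side of (8) equals $(n^2/100)(\bar a/2)^{\ell-1}$. If $\bar a\ge1$, take $a=\lfloor\bar a\rfloor\ge\bar a/2$. The problem has at most $n$ variables and $m$ copies, and (8) follows from (9) and $b\ge n/5$. If $\bar a<1$, the same construction with a single level gives $EN\ge b^2/4\ge n^2/100$, which again implies (8). □

Note that, for an integer $K\ge2$, the choice $\ell=K$ is allowed whenever $n^2\le m\le n^K$ and $n\ge9K^2$. In this range the random rule is optimal among memoryless rules, up to a factor depending only on $K$.

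The same comparison holds when the rule may search a continuum.

**Theorem 3.4:** Let $T=[0,1]^d$ with the maximum norm, and fix an integer $K\ge3$. Consider problems in which every $\phi_x$, $x\in X$, is $L$-Lipschitz, and count the cuts needed to reach $\phi_x\ge-\eta$ on $T$. There is $C_1=C_1(d,K)$ such that the following hold whenever $n\ge C_1$ and $C_1n^2\le(L/\eta)^d\le n^K$. The implied constants depend only on $d$ and $K$.

(a) The random rule on a suitable uniform grid needs $O(n(L/\eta)^{d/2})$ cuts in expectation.

(b) Every memoryless rule needs $\Omega(n(L/\eta)^{d/2})$ cuts in expectation on some problem, even if it sees $\phi_x$ on all of $T$ and may cut at any violated point of $T$.

(c) Global minimization needs $\Omega((L/\eta)^d/\log^d(L/\eta))$ cuts on some problem.

**Proof:** For (a), apply Theorem 2.2 to the centers of $\lceil L/(2\eta)\rceil^d$ equal subcubes.

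For (b), put $H=2K$. For (c), put $H=4\lceil d\log_2(L/\eta)\rceil$. Let $s=\lfloor L/(4\eta H)\rfloor$ and $m=s^d$. For large $C_1$, Theorem 3.3 with $\ell=K$ applies in the first case, and Theorem 3.1 applies in the second. Their constraints $h_1,\dots,h_m$ satisfy $|h_i|\le H$ on $X$.

Divide $T$ into $m$ equal subcubes with centers $t_i$, and define

$$\phi_x(t)=2\eta\sum_{i=1}^m\big(1-2s\|t-t_i\|\big)_+\,h_i(x).$$

This function is affine in $x$, and its Lipschitz constant in $t$ is at most $4\eta sH\le L$. A cut at a violated point is a positive multiple of one violated $h_i$. Also, $\min_T\phi_x\le-2\eta$ at every iterate that violates some $h_i$.

Since $\phi_x$ is determined by the values $h_i(x)$, a memoryless rule on $T$ induces one for the finite problem. Global minimization induces the most violated rule. The two theorems now give (b) and (c). □

## 4 Doubling Algorithm

A rule that remembers how often each point has been violated can avoid the square root. The following one uses Clarkson's doubling of weights (Ref. 10). It draws its random numbers only once, so that successive samples are nested.

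Assume $m\ge n^2$ and put $J=\lceil\log_2(m/n^2)\rceil$.

**Step 0:** Set $S=\emptyset$. For each $t\in G$, set $w_t=2^{-J}$ and draw $U_t$ uniformly from $(0,1)$, independently.

**Step 1:** Compute $x=x(S)$. If $V(x)=\emptyset$, stop and output $x$.

**Step 2:** While no $t\in V(x)$ has $U_t\le w_t$, double $w_t$ for all $t\in V(x)$.

**Step 3:** Add to $S$ any $t\in V(x)$ with $U_t\le w_t$, and return to Step 1.

This is still an instance of the scheme of Section 2. Its analysis applies the leave-one-out idea of Ref. 11 to the entire run.

**Theorem 4.1:** The doubling algorithm satisfies $EN\le n^2(2J+3)$.

**Proof:** Call $R=\{t\mid U_t\le w_t\}$ the *pool*. It only grows, and it contains $S$. At each doubling, and at termination, the iterate satisfies all constraints of the pool. By Lemma 2.1(a), it then equals $x(R)$.

The successive pools $R_i$ therefore obey a recursion that does not depend on the choices in Step 3: compute $z_i=x(R_i)$, and double the weights on $V(z_i)$. The recursion is stationary once $V(z_i)=\emptyset$.

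Every doubling affects a point of $B^*$ with $w_t<U_t<1$. There are thus at most $nJ$ doublings and at most $nJ+1$ distinct pools.

Fix $t$ and all the random numbers except $U_t$. Run the recursion with $t$ barred from the pool, and denote its iterates by $z_i'$. Let $\omega_t\in[0,\infty]$ be the supremum of the weight of $t$, before doubling, over the rounds with $t\in V(z_i')$. Put $\omega_t=0$ if there is no such round.

By Lemma 2.1(a), the true and barred recursions have the same iterates and weights until the first round in which $t\in V(z_i')$ and $U_t\le w_t$.

If $U_t\le\omega_t$, such a round $i$ exists. In it, $x(R_i\setminus\{t\})\ne x(R_i)$, so $t$ belongs to every basis of $R_i$. Each pool has at most $n$ such points. Hence

$$\sum_tP(U_t\le\omega_t)\le n(nJ+1).\tag{10}$$

If $U_t>\omega_t$, the two recursions agree forever, and the final weight of $t$ is $\max(2^{-J},2\omega_t)$.

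In either case, $t$ can enter the pool only if $U_t\le\max(2^{-J},2\omega_t)$. Since $\omega_t$ is independent of $U_t$, this has probability at most $2^{-J}+2P(U_t\le\omega_t)$. Summing over $t$ and using (10), we obtain

$$EN\le m2^{-J}+2n(nJ+1)\le n^2(2J+3).\qquad\square$$

Note that the theorem also bounds the expected number of cuts in the largest linear program solved. Between doublings only the pool has to be searched, so at most $nJ+1$ complete scans of $G$ are needed. For $L$-Lipschitz problems on $[0,1]^d$ and $\eta\le L$, a uniform grid gives $O(n^2d\log(2L/\eta))$ expected cuts.

The order in Theorem 4.1 cannot be improved with the same information.

**Theorem 4.2:** Let $n\ge2$ and $m\ge n^2$. Suppose that a rule learns about the constraints only through the past and present sets $V(x)$. Then there is a problem on which

$$EN\ge\frac{n^2}{18}\ln\frac{2m}{n^2}.$$

**Proof:** Use Problem 3.1 with $\ell=r=1$ and $a_1=b=\lfloor n/2\rfloor$. Put $Q=\lfloor2m/n^2\rfloor$, and replace each decoy (7) by the $Q$ constraints

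$$h_v(x)+y_k+1-i/Q\ge0,\qquad i=1,\dots,Q.$$

Denote them by $(v,k,i)$. With one copy of each constraint, there are $b+b^2Q\le m$ in all.

The proof of Lemma 3.1 applies, with $y_k$ equal to the largest $i/Q$ among the added constraints $(v,k,i)$ of the active node $v$, or zero if there is none. When $v$ becomes active, it and its $bQ$ decoys are violated for the first time. A constraint that ceases to be violated is never violated again. All currently violated constraints therefore have the same violation history.

Assign the constraints to $G$ at random and fix the random bits of the rule. By Lemma 3.2, it behaves like the random rule. The constraint $(v,k,i)$ is added exactly when it is chosen first among

$$v,\ (v,k,i),\ (v,k,i+1),\dots,(v,k,Q).$$

This has probability $1/(Q-i+2)$. Hence the average of $N$ is at least

$$b^2\sum_{i=2}^{Q+1}\frac1i\ \ge\ \frac{b^2}2\ln(Q+1).$$

Since $b\ge n/3$ and $Q+1\ge2m/n^2$, some assignment gives the stated bound. □

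## 5 Concluding Remarks

Relaxing the search for a cut was proposed as a way to make each iteration cheaper. We have shown that it can also reduce the worst-case number of iterations. In the ranges of Table 1, a random violated point lowers that number from $m$ to order $n\sqrt m$, and no other use of the current constraint values improves the order. Keeping one weight and one random number per point lowers it to order $n^2\log(2m/n^2)$. The upper bounds use only Lemma 2.1, so they also hold for closed convex constraints.

The sharp upper bounds require a fixed finite search set and threshold zero. For the positive threshold of Ref. 3, Theorem 2.1 bounds the time to reach the objective accuracy, but not the time until the stopping test is passed. For general memoryless rules, the factor lost in (8) grows when $m$ is superpolynomial in $n$, and we do not know whether this loss is real. Rules that inspect the coefficient vectors, or remember past constraint values, are not covered by the lower bounds.
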